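# Minimax Filters That Generalize Against Every Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax filter transforms data so that an analyst can still perform a target task while an adversary cannot infer a private attribute. Its known generalization bound grows with the Rademacher complexity of the adversary's hypothesis class, and is vacuous when the adversary is unrestricted. This paper removes that term. For smooth utility losses and strongly convex privacy losses, a filter followed by learned zero-mean noise approaches the optimal utility-privacy tradeoff against all measurable adversaries, with no regularity assumption on the data distribution. If the analyst predicts a scalar, the error from $N$ samples is of the order of the Rademacher complexity of the analyst's predictions plus $N^{-1/2}$, whatever the dimensions of the data and the filter. The proof shows that suitable noise makes any adversary no better than a Lipschitz one, even after the loss of utility is counted. Lower bounds show that the rates are optimal, up to one logarithm for two-dimensional outputs, and that no selection among the original filters can attain them. When privacy is measured by classification error, the optimal rate is instead the $2/3$ power of the complexity.

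## 1 Introduction

Data released for one purpose can often be used to infer attributes that the owner wishes to hide. Hamm (2017) proposed to prevent such attacks by learning a filter $g(x;u)$ from a class $G$. An analyst predicts a target variable $z$ from the filtered data with a hypothesis class $H_u$, and an adversary predicts a private variable $y$ with a class $H_p$. The *minimax filter* minimizes $\rho$ times the risk of the best analyst minus the risk of the best adversary.

The main theorem of Hamm (2017, Theorem 4) compares the empirical solution $(\hat u,\hat v,\hat w)$ of this game with the population solution $(u^*,v^*,w^*)$. For the joint loss $l_J=-l_p+\rho\, l_u$ and $N$ samples, it states that

$$
E\,\big|E_D[l_J(\hat u,\hat v,\hat w)]-E_D[l_J(u^*,v^*,w^*)]\big|\le 4\,\mathfrak R_N(l_p\circ H_p\circ G)+4\rho\,\mathfrak R_N(l_u\circ H_u\circ G), \tag{1}
$$

where $\mathfrak R_N$ is the expected Rademacher complexity. The first term puts the designer in a difficult position. A small $H_p$ gives no protection against an attacker who uses another model, and a large $H_p$ spoils the bound. If $H_p$ contains all measurable functions and the filter outputs are distinct, the first term does not even tend to zero.

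This paper shows that the first term can be dropped. Suppose that the analyst's prediction is a scalar, as in regression or binary classification. The paper constructs a randomized filter $\tilde g$ whose joint risk $\Psi(\tilde g)$ against the *best measurable adversary* satisfies

$$
E\,\Psi(\tilde g)-E_D[l_J(u^*,v^*,w^*)]\le O\big(\mathfrak R_{N/2}(H_u\circ G)+N^{-1/2}\big). \tag{2}
$$

The constant depends only on the losses and on $\rho$. The same learner satisfies (2) for every class $H_p$ that can apply a Lipschitz function to the analyst's prediction, including the class of all measurable functions.

The rate requires noise that is adapted to the data. Noise of a fixed scale $s$ turns a bounded adversary into an $O(1/s)$-Lipschitz one and costs $O(s^2)$ in utility. This leads to the $2/3$ power of the right side of (2). Here the noise is learned in a second, convex-concave game. The gain in privacy then pays for the loss in utility, and the Lipschitz constant stays bounded as $N$ grows.

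The additional assumptions are that the utility loss is smooth and that the privacy loss is strongly convex in the adversary's *prediction*. Least squares and logistic regression with bounded logits, the losses used by Hamm (2017), satisfy both. No convexity in the parameters of any model is assumed.

The contributions are as follows.

- The paper proves a generalization bound that holds against all adversaries and contains no complexity of $H_p$ (Theorem 5 and Corollary 6).
- It proves a dimension-free reduction from arbitrary to Lipschitz adversaries by zero-mean noise (Lemma 1).
- It treats arbitrary bounded privacy losses on finitely many labels, for which the exponent is $2/3$ (Corollary 7).
- It proves matching lower bounds for both kinds of loss (Theorem 8).

Sec. 2 reviews related work. Sec. 3 presents the filter and analyzes its generalization error. Sec. 4 derives dimension-free bounds, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

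## 2 Related work

Adversarial training of private representations was also studied by Edwards and Storkey (2016), and with randomized mechanisms by Huang et al. (2017) and Tripathy et al. (2017). Generalization in minimax learning has since been analyzed through stability (Lei et al., 2021; Ozdaglar et al., 2022) and through uniform convergence and localization (Zhang et al., 2024; Zhu et al., 2024). Those results compare the empirical and expected objectives of one parameterized game. In contrast, this paper evaluates the learned filter against adversaries that were not available in training.

Several guarantees against unrestricted adversaries are known. Diaz et al. (2020) treat finite alphabets, with bounds that depend on their sizes. Welfert et al. (2025) bound the best adversary's squared error under a given Gaussian mechanism, up to a distribution-dependent approximation term.

The work closest in aim is that of Gitiaux and Rangwala (2021). They show that the leakage of a deterministic representation cannot in general be certified from samples. For a fixed filter with Gaussian noise of scale $s$, they certify it to accuracy $e^{O(1/s^2)}N^{-1/2}$. The total variation bound of Goldfeld et al. (2020) gives $O(s^{-d/2}N^{-1/2})$ in output dimension $d$. Balanced against the utility cost $s^2$, this yields $N^{-2/(d+4)}$ for a single filter. Theorem 5 competes with a whole class of noiseless filters, and its remainder is polynomially smaller in every dimension.

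Discretized predictions appear in fair regression, where Agarwal et al. (2019) obtain Rademacher bounds against threshold tests. The use of random rounding or noise to turn bounded tests into Lipschitz tests is known from calibration (Kakade and Foster, 2008; Hartline et al., 2025; Gopalan et al., 2026). The exponent $2/3$ of Corollary 7 is what that idea suggests in the present setting. The exponent $1$ in (2) needs a different argument.

Lastly, the proofs build on several earlier ideas. Lipschitz graphs arise as dual solutions of backward martingale transport (Kramkov and Sîrbu, 2024), through a minimality property of Fitzpatrick functions (Martínez-Legaz and Svaiter, 2008). Lemma 1 is a bounded-support variant of that property. Its proof adapts the argument behind that property and Minty's (1970) proof of the Kirszbraun theorem. Lemma 3 uses quadratic offsets as in Liang et al. (2015). Lemma 4 is the chain rule of Chu and Raginsky (2023), adapted to label-dependent functions on a grid.

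## 3 Minimax Filter with Learned Noise

This section defines the learner and bounds its error.

### 3.1 Formulation

The data $(x,y,z)$ have an unknown distribution $D$, and the learner receives $N=2n$ independent samples. The filters $g(\cdot\,;u)\in G$ are bounded, and are scaled to take values in $[0,1]^d$. Write $l_u(t,z;w)$ for the analyst's loss $l_u(h_u(t;w),z)$. Adversaries predict in a compact convex set $\mathcal C\subset\mathbb R^m$ of diameter $\Delta>0$. The Euclidean norm is denoted by $|\cdot|$.

As in Hamm (2017), parameter sets are compact and the functions are continuous in the parameters. The utility loss is bounded for $t\in[0,1]^d$. Optimizers therefore exist, and they are chosen measurably. Two further assumptions are made, with $\alpha,\beta,\kappa>0$.

- **(A1)** For all $z,w$, the function $l_u(\cdot,z;w)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$.
- **(A2)** For all $y$, the function $l_p(\cdot,y)$ is $\alpha$-Lipschitz on $\mathcal C$, and $l_p(\cdot,y)-\frac\kappa2|\cdot|^2$ is convex.

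The optimal tradeoff against a class $H$ of adversaries is

$$
\Phi^*_H\triangleq\inf_{u,w}\Big[\sup_{h\in H}-E\,l_p(h(g(x;u)),y)+\rho\,E\,l_u(g(x;u),z;w)\Big].
$$

Thus $\Phi^*_{H_p}=E_D[l_J(u^*,v^*,w^*)]$. For the class of all measurable functions, write $\Phi^*_{\rm all}$.

A randomized filter $\tilde g$ draws its output $a$ from a distribution that depends only on $x$. It is evaluated against the strongest adversary:

$$
\Psi(\tilde g,w)\triangleq\sup_{h\ \text{measurable}}-E\,l_p(h(a),y)+\rho\,E\,l_u(a,z;w).
$$

The argument $w$ is omitted when the analyst has no parameter.

For a class $F$ of real- or vector-valued functions, let

$$\mathfrak R_n(F)\triangleq E\sup_{f\in F}\frac1n\sum_{i=1}^n\langle\sigma_i,f(x_i,y_i,z_i)\rangle ,$$

where all coordinates of the $\sigma_i$ are independent uniform signs. The letter $C$ denotes universal constants, and $C_{d,m}$ denotes constants that depend only on $d$ and $m$.

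### 3.2 Notes on the benchmark

Define

$$
L\triangleq2\sqrt{\rho\beta/\kappa},\qquad \Lambda\triangleq\big\{h:[0,1]^d\to\mathcal C\;:\;|h(t)-h(t')|\le L\|t-t'\|_1\ \text{ for all } t,t'\big\}.
$$

The learned filter will be compared with $\Phi^*_\Lambda$. It faces every adversary, whereas its competitors face only those in $\Lambda$. If $H_p\supseteq\Lambda$, then

$$\Phi^*_\Lambda\le\Phi^*_{H_p}\le\Phi^*_{\rm all},$$

so a bound relative to $\Phi^*_\Lambda$ also holds relative to the other two values.

For a weaker class $H_p$, one must add to the bound the advantage of $\Lambda$ over $H_p$ at the single filter $u^*$. Some such term is unavoidable, because a weak class can make a revealing filter look private. The bounds are one-sided, since noise can make the joint risk smaller than that of every filter in $G$.

### 3.3 Algorithm

Set

$$
\delta=\frac1{\lceil n^{1/(d+2)}\rceil},\quad Q=\big[-\lceil\Delta/L\rceil,\,1+\lceil\Delta/L\rceil\big]^d,\quad \Gamma=\delta\mathbb Z^d\cap Q,\quad \Gamma_0=\delta\mathbb Z^d\cap[0,1]^d .
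$$

For $t\in Q$, let $\mathrm{rd}(t)\in\Gamma$ be obtained by rounding the coordinates independently to adjacent multiples of $\delta$, with mean $t$. Then

$$
E|\mathrm{rd}(t)-t|^2\le d\delta^2/4. \tag{3}
$$

For a function $f$ on the grid, $If(t)\triangleq E f(\mathrm{rd}(t))$ is its multilinear interpolation, which is continuous. The partial derivatives of $If$ are averages of difference quotients of $f$. Hence, if $f$ is $A$-Lipschitz on $\Gamma_0$, then $If$ is $A$-Lipschitz on $[0,1]^d$ for the norm $\|\cdot\|_1$.

Let $\mathcal H$ be the set of $L$-Lipschitz maps $\Gamma_0\to\mathcal C$. It is compact and convex, and $Ih\in\Lambda$ for each $h\in\mathcal H$. Put

$$\psi_h(t,y)\triangleq E\,l_p(h(\mathrm{rd}(t)),y).$$

Let $\mathcal K$ be the polytope of transition probabilities $K(a|b)$ from $\Gamma_0$ to $\Gamma$ with $\sum_aK(a|b)\,a=b$ for every $b$.

> **Algorithm 1** (Minimax filter with learned noise)
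>
> 1. Using the first $n$ samples, let $(\hat u,\hat w)$ solve
> $$\min_{u,w}\max_{h\in\mathcal H}\ \frac1n\sum_{i\le n}\big[-\psi_h(g(x_i;u),y_i)+\rho\,l_u(g(x_i;u),z_i;w)\big],$$
> and let $\hat h$ attain the inner maximum at $\hat u$.
> 2. For the remaining samples, draw $b_i=\mathrm{rd}(g(x_i;\hat u))$. Let $\hat K$ solve
> $$\min_{K\in\mathcal K}\max_{h:\Gamma\to\mathcal C}\ \frac1n\sum_{i>n}\sum_{a\in\Gamma}K(a|b_i)\Big[-l_p(h(a),y_i)+\frac\kappa{16}|h(a)-\hat h(b_i)|^2+\rho\beta|a-b_i|^2\Big].$$
> 3. Output the analyst $\hat w$ and the filter $\tilde g$ that draws $b=\mathrm{rd}(g(x;\hat u))$ and releases $a\sim\hat K(\cdot|b)$.

Step 1 is the empirical minimax problem of Hamm (2017) with a particular adversary class. As in (1), it is assumed to be solved globally. Step 2 is a finite-dimensional saddle-point problem, linear in $K$ and concave in $h$. The released value is $g(x;\hat u)$ plus noise of conditional mean zero.

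### 3.4 Generalization performance

The goal of this section is Theorem 5, which follows from four lemmas. The minimax theorem is used for continuous convex-concave functions on compact convex subsets of Euclidean spaces.

The first lemma constructs noise that makes a given adversary Lipschitz on average. It also forces the variance of the adversary's prediction to be at least $L^2$ times the variance of the noise.

**Lemma 1.** *Let $H:Q\to\mathcal C$ be continuous and let $t_1,\dots,t_M\in[0,1]^d$. There are probability measures $\nu_i$ on $Q$ with means $t_i$ such that, with $c_i=\int H\,d\nu_i$,*

$$
|c_i-c_j|\le L|t_i-t_j|\quad\text{and}\quad\int|H(a)-c_i|^2d\nu_i(a)\ge L^2\int|a-t_i|^2d\nu_i(a)\qquad\text{for all }i,j .
$$

**Proof.** Let $q(t,c)=|c|^2-L^2|t|^2$. For a probability measure $\nu$ on $Q$, define

$$
\mu(\nu)=\int(a,H(a))\,d\nu,\qquad S(\nu)=\int q\big((a,H(a))-\mu(\nu)\big)\,d\nu .
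$$

Writing $\mu_i=\mu(\nu_i)$, the required properties are $q(\mu_i-\mu_j)\le0$ and $S(\nu_i)\ge0$. Since $q$ is a quadratic form, any mixture $\bar\nu=\sum_j\lambda_j\nu_j$ with $\bar\mu=\mu(\bar\nu)$ satisfies

$$
S(\bar\nu)-\sum_j\lambda_jS(\nu_j)=\sum_j\lambda_jq(\mu_j-\bar\mu)=\frac12\sum_{j,k}\lambda_j\lambda_k\,q(\mu_j-\mu_k). \tag{4}
$$

The measures are chosen inductively, starting with the point mass at $t_1$. Suppose that $\nu_1,\dots,\nu_{i-1}$ have been chosen, and put $t=t_i$.

Let $\mathcal N$ be the set of probability measures on $Q$ with mean $t$ and $S\ge0$. It contains the point mass at $t$, and it is weakly compact. It is convex by (4), because $q(0,c)\ge0$. Thus $\mu(\mathcal N)$ is nonempty, compact and convex, and each $q(\cdot-\mu_j)$ is convex on it. By the minimax theorem, it suffices to find, for every probability vector $\lambda$ on $\{1,\dots,i-1\}$, some $\nu\in\mathcal N$ with

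$$\sum_j\lambda_j\,q(\mu(\nu)-\mu_j)\le0.$$

Fix $\lambda$, write $\bar\mu=(\bar t,\bar c)$, and let $v=-\sum_j\lambda_jq(\mu_j-\bar\mu)$. The induction hypothesis and (4) give $v\ge0$ and $S(\bar\nu)\ge-v$. The condition on $\nu$ is equivalent to

$$
q(\mu(\nu)-\bar\mu)\le v. \tag{5}
$$

For $\theta\in(0,1]$, put $p_\theta=\bar t+(t-\bar t)/\theta$. Whenever $p_\theta\in Q$, let $q_\theta=q(p_\theta-\bar t,\,H(p_\theta)-\bar c)$, and let $\nu^\theta$ be the mixture of $\bar\nu$ with weight $1-\theta$ and the point mass at $p_\theta$ with weight $\theta$. Then $\nu^\theta$ has mean $t$, and by (4),

$$
S(\nu^\theta)\ge(1-\theta)(\theta q_\theta-v),\qquad q(\mu(\nu^\theta)-\bar\mu)=\theta^2q_\theta .
$$

If $q_1\le v$, then $\nu^1\in\mathcal N$ satisfies (5). Suppose instead that $q_1>v$. It is enough to find $\theta$ with $\theta q_\theta=v$.

If $t=\bar t$, then $q_\theta=q_1$, and $\theta=v/q_1$ works. Here $\nu^0$ is read as $\bar\nu$ when $v=0$.

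If $t\ne\bar t$, then $q_1>0$ implies $\theta_0\triangleq L|t-\bar t|/\Delta<1$. For $\theta\in[\theta_0,1]$ we have $|p_\theta-\bar t|\le\Delta/L$, so $p_\theta\in Q$. Moreover $q_{\theta_0}\le\Delta^2-\Delta^2=0$. The intermediate value theorem gives the required $\theta$. ∎

The same statement holds on the grid, up to the rounding error.

**Lemma 2.** *For every $h:\Gamma\to\mathcal C$ there is $K\in\mathcal K$ such that $\bar h(b)\triangleq\sum_aK(a|b)h(a)$ belongs to $\mathcal H$ and, for all $b\in\Gamma_0$,*

$$
\sum_aK(a|b)\,|h(a)-\bar h(b)|^2\ge L^2\Big(\sum_aK(a|b)\,|a-b|^2-\frac{d\delta^2}4\Big).
$$

**Proof.** Apply Lemma 1 to $H=Ih$ and the points of $\Gamma_0$. Let $K(\cdot|b)$ be the law of $a=\mathrm{rd}(p)$ with $p\sim\nu_b$. Its mean is $b$, and $\bar h(b)=\int H\,d\nu_b$, so $\bar h\in\mathcal H$. Since $E[h(a)\,|\,p]=H(p)$,

$$E|h(a)-\bar h(b)|^2\ge E|H(p)-\bar h(b)|^2\ge L^2E|p-b|^2.$$

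By (3), $E|a-b|^2\le E|p-b|^2+d\delta^2/4$. ∎

The next lemma shows that Step 2 finds one noise distribution that works against all adversaries. Its statistical error is of order $|\Gamma_0|/n$, the square of what ordinary uniform convergence would give.

**Lemma 3.** *Condition on the first $n$ samples. Let $P$ be the law of $(b,y)$, where $b=\mathrm{rd}(g(x;\hat u))$. For $h\in\mathcal H$ let $R(h)=E\,l_p(h(b),y)$, and let $R^*=\min_{\mathcal H}R$. With $a\sim\hat K(\cdot|b)$,*

$$
\max_{h:\Gamma\to\mathcal C}E\Big[-l_p(h(a),y)+\frac{\rho\beta}2|a-b|^2\Big]\le-R^*+\frac12\big(R(\hat h)-R^*\big)+\frac38\rho\beta d\delta^2+2Z,
$$

*where $Z\ge0$ is a function of $(b_i,y_i)_{i>n}$ with*

$$EZ\le C(d+m)\Big(\rho\beta+\frac{\alpha^2}\kappa\Big)\frac{|\Gamma_0|}n.$$

**Proof.** For $j=0,1,2$, define

$$
B(b,a,c)=\frac\kappa{16}|c-\hat h(b)|^2+\frac{\rho\beta}2|a-b|^2,
$$

$$
\varphi_j(b,y,a,c)=l_p(\hat h(b),y)-l_p(c,y)+\frac{\rho\beta}2|a-b|^2+jB(b,a,c).
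$$

Let $J_j(K,h)=E_P\sum_aK(a|b)\varphi_j(b,y,a,h(a))$. Let $\hat J_j$ be the same expression under the empirical law $\hat P$ of $(b_i,y_i)_{i>n}$. The objective of Step 2 differs from $\hat J_1$ by a term that does not depend on $(K,h)$.

*The population game.* Fix $h$, and take $K$ and $\bar h$ from Lemma 2. Let $V=E|h(a)-\bar h(b)|^2$. Given $b$, the output $a$ is independent of $y$. Strong convexity and the bias-variance decomposition therefore give

$$
E\,l_p(h(a),y)\ge R(\bar h)+\frac\kappa2V,\qquad E|h(a)-\hat h(b)|^2=V+E|\bar h(b)-\hat h(b)|^2 .
$$

Since $(\bar h+\hat h)/2\in\mathcal H$, strong convexity also gives

$$
\frac\kappa8E|\bar h(b)-\hat h(b)|^2\le\frac{R(\bar h)+R(\hat h)}2-R^* .
$$

Combining these with $R(\bar h)\ge R^*$,

$$
J_2(K,h)\le\frac32\big(R(\hat h)-R^*\big)-\frac{3\kappa}8V+\frac{3\rho\beta}2E|a-b|^2 .
$$

As $3\kappa L^2/8=3\rho\beta/2$, Lemma 2 bounds the sum of the last two terms by $\frac38\rho\beta d\delta^2$.

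The function $J_2$ is linear in $K$, and it is concave in $h$ because $\kappa/8\le\kappa/2$. By the minimax theorem, a single $K^*\in\mathcal K$ satisfies

$$
\max_hJ_2(K^*,h)\le\frac32\big(R(\hat h)-R^*\big)+\frac38\rho\beta d\delta^2 . \tag{6}
$$

*The empirical game.* For $b\in\Gamma_0$, let $1_b$ be the indicator that the first coordinate of a sample equals $b$. Put $p_b=P1_b$ and $\hat p_b=\hat P1_b$. Define $Z=\sum_{b\in\Gamma_0}Z_b$, where

$$
Z_b=\sup_{a\in\Gamma,\,c\in\mathcal C}\Big\{\big|(\hat P-P)[1_b\,\varphi_1(b,\cdot,a,c)]\big|-p_bB(b,a,c)\Big\}.
$$

The choice $a=b$, $c=\hat h(b)$ shows that $Z_b\ge0$. Averaging over $K(a|b)$ and summing over $b$ gives

$$J_0-Z\le\hat J_1\le J_2+Z\qquad\text{for all }(K,h).$$

Hence

$$
\max_hJ_0(\hat K,h)\le\max_h\hat J_1(\hat K,h)+Z\le\max_h\hat J_1(K^*,h)+Z\le\max_hJ_2(K^*,h)+2Z .
$$

Inserting (6) and subtracting $R(\hat h)$ gives the stated inequality.

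*The mean of $Z$.* If $p_b=0$, then $Z_b=0$ almost surely, so assume $p_b>0$. Put $c_0=\hat h(b)$ and $e_c(y)=l_p(c_0,y)-l_p(c,y)$. The difference $\varphi_1-e_c$ does not depend on $y$ and lies in $[0,2B]$. Splitting $p_bB$ into two halves gives

$$
Z_b\le\sum_\pm\sup_c\Big\{\pm(\hat P-P)[1_be_c]-\frac{\kappa p_b}{32}|c-c_0|^2\Big\}+B_{\max}\Big(2|\hat p_b-p_b|-\frac{p_b}2\Big)_+ , \tag{7}
$$

where $B_{\max}=\max B$ and both suprema are nonnegative.

The last term is at most $2B_{\max}(\hat p_b-p_b)^2/p_b$, so its mean is at most $2B_{\max}/n$. Applying (A2) at the midpoint of a diameter of $\mathcal C$ gives $\kappa\Delta\le4\alpha$. Therefore

$$
B_{\max}\le\frac{\kappa\Delta^2}{16}+\frac{\rho\beta d}2\Big(2+\frac\Delta L\Big)^2\le5d\Big(\rho\beta+\frac{\alpha^2}\kappa\Big).
$$

For either supremum in (7), symmetrize and then replace the signs by independent standard Gaussians $\xi_i$, using Jensen's inequality and $E|\xi_i|=\sqrt{2/\pi}$. Its mean is then at most

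$$
E\sup_c\Big\{\frac{\sqrt{2\pi}}n\sum_{i:\,b_i=b}\xi_ie_c(y_i)-\frac{\kappa p_b}{32}|c-c_0|^2\Big\}.
$$

The Sudakov–Fernique inequality states that, of two bounded Gaussian processes with the same mean function, the one with larger mean-square increments has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Conditionally on the data, it allows the sum to be replaced by $\alpha\sqrt{n\hat p_b}\,\langle\zeta,c-c_0\rangle$, where $\zeta$ is standard Gaussian in $\mathbb R^m$. Maximizing over all $c\in\mathbb R^m$ gives the bound

$$
E\,\frac{16\pi\alpha^2\hat p_b|\zeta|^2}{\kappa p_bn}=\frac{16\pi\alpha^2m}{\kappa n}.
$$

Summing over $b$ completes the proof. ∎

It remains to bound the complexity of Step 1. Define

$$
r_1(n)=n^{-1/2},\qquad r_2(n)=n^{-1/2}\log(en),\qquad r_d(n)=n^{-2/(d+2)}\quad(d\ge3).
$$

**Lemma 4.** *The class $F_p=\{(x,y)\mapsto\psi_h(g(x;u),y):h\in\mathcal H,\ g(\cdot\,;u)\in G\}$ satisfies*

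$$
\mathfrak R_n(F_p)\le C\alpha L\sqrt d\;\mathfrak R_n(G)+C_{d,m}\,\alpha(L+\Delta)\,r_d(n).
$$

**Proof.** For a metric space $T$, let

$$\gamma_2(T)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/2}\mathrm{dist}(t,T_j),$$

where the infimum is over subsets $T_j$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Write $\mathsf N(T,\epsilon)$ for the covering number. Three published results are used.

1. If $W\subset\mathbb R^n$ is the image of $T$ under a 1-Lipschitz map, then $E\sup_{\omega\in W}\langle\sigma,\omega\rangle\le C\gamma_2(T)$. Also, $\gamma_2(T)\le C\int_0^\infty\sqrt{\log\mathsf N(T,\epsilon)}\,d\epsilon$ (Talagrand, 2014, Chapter 2).
2. Every bounded subset $T$ of a Euclidean space lies in a sum $T'+T''$ such that $\sup_{t\in T'}\|t\|_1$ and $\gamma_2(T'')$ are at most $C\,E\sup_{t\in T}\langle\sigma,t\rangle$ (Bednorz and Latała, 2014, Theorem 1.1, with the majorizing measure theorem).
3. The real 1-Lipschitz functions on $[0,1]^d$ that vanish at $0$ have $\log\mathsf N\le C_d\epsilon^{-d}$ in the uniform norm (Kolmogorov and Tikhomirov, 1961).

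Condition on the sample, and decompose $T=\{(g(x_i;u))_{i\le n}\}\subset\mathbb R^{nd}$ by result 2. Extend $\psi_h(\cdot,y)$ to $\mathbb R^d$ by projecting its argument on the cube. It is $\alpha L$-Lipschitz for $\|\cdot\|_1$, so replacing $t\in T$ by its component in $T''$ changes $\sum_i\sigma_i\psi_h(t_i,y_i)$ by at most $\alpha L\sup_{t'\in T'}\|t'\|_1$.

The map $(t,h)\mapsto(\psi_h(t_i,y_i))_{i\le n}$ is 1-Lipschitz on $T''\times\mathcal H$ for the metric

$$\alpha L\sqrt d\,|t-t'|+\alpha\sqrt n\,\|h-h'\|_\infty.$$

For a product with the sum metric, $\gamma_2$ is at most $C$ times the sum of its values on the factors: use the product of the two sets of level $j$ as the set of level $j+1$. Applying result 1 and averaging over the sample gives

$$
\mathfrak R_n(F_p)\le C\alpha L\sqrt d\;\mathfrak R_n(G)+\frac{C\alpha}{\sqrt n}\int_0^\infty\sqrt{\log\mathsf N(\mathcal H,\epsilon)}\,d\epsilon .
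$$

Write $h=h(0)+Lf$, where $f:\Gamma_0\to\mathbb R^m$ is 1-Lipschitz and vanishes at $0$. The choice of $h(0)$ contributes at most $C\sqrt m\,\Delta$ to the integral.

Each coordinate of $f$ extends to a 1-Lipschitz function on the cube. By result 3, the set of such $f$ has $\log\mathsf N\le C_{d,m}\epsilon^{-d}$. For $\epsilon<\delta$, first cover at scale $\delta$, and then cover each ball by the volume bound in dimension $m|\Gamma_0|$. This gives $\log\mathsf N\le C_{d,m}\delta^{-d}\log(3\delta/\epsilon)$. The contribution of $f$ to the integral is therefore at most

$$
C_{d,m}L\Big(\delta^{1-d/2}+\int_\delta^{2\sqrt d}\epsilon^{-d/2}d\epsilon\Big)\le C_{d,m}L\sqrt n\,r_d(n).\qquad∎
$$

The lemmas combine into the main result.

**Theorem 5.** *Under (A1) and (A2), for every distribution $D$, the output of Algorithm 1 satisfies*

$$
E\,\Psi(\tilde g,\hat w)-\Phi^*_\Lambda\le4\rho\,\mathfrak R_n(l_u\circ H_u\circ G)+C\alpha L\sqrt d\;\mathfrak R_n(G)+\varepsilon_d(n),
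$$

*where*

$$
\varepsilon_d(n)=C_{d,m}\Big[\alpha(L+\Delta)\,r_d(n)+\Big(\rho\beta+\frac{\alpha^2}\kappa\Big)n^{-2/(d+2)}\Big].
$$

*The same bound holds with $\Phi^*_\Lambda$ replaced by $\Phi^*_{H_p}$ for any $H_p\supseteq\Lambda$, and in particular by $\Phi^*_{\rm all}$.*

**Proof.** Let $R(u,h)=E\,\psi_h(g(x;u),y)$ and $U(u,w)=E\,l_u(g(x;u),z;w)$. Let $\hat R$ and $\hat U$ be their averages over the first $n$ samples. Put

$$
\mathcal E_p=\sup(R-\hat R)+\sup(\hat R-R),\qquad\mathcal E_u=\sup(U-\hat U)+\sup(\hat U-U).
$$

By symmetrization, $E\mathcal E_p\le4\mathfrak R_n(F_p)$ and $E\mathcal E_u\le4\mathfrak R_n(l_u\circ H_u\circ G)$.

In the notation of Lemma 3, $R(h)=R(\hat u,h)$. Optimality in Step 1 gives $R(\hat h)-R^*\le\mathcal E_p$. It also gives, for all $(u,w)$,

$$
-R^*+\rho U(\hat u,\hat w)\le-\min_{h\in\mathcal H}R(u,h)+\rho U(u,w)+\mathcal E_p+\rho\mathcal E_u .
$$

By Jensen's inequality, $R(u,h)\ge E\,l_p(Ih(g(x;u)),y)$, and $Ih\in\Lambda$. Taking the infimum over $(u,w)$ yields

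$$
-R^*+\rho U(\hat u,\hat w)\le\Phi^*_\Lambda+\mathcal E_p+\rho\mathcal E_u. \tag{8}
$$

Both randomizations in $\tilde g$ are unbiased given $(x,y,z)$. Thus (A1) and (3) imply

$$
E\,l_u(a,z;\hat w)\le U(\hat u,\hat w)+\frac\beta2\Big(E|a-b|^2+\frac{d\delta^2}4\Big).
$$

The output lies in $\Gamma$, so every measurable adversary acts as a map $\Gamma\to\mathcal C$. Lemma 3 and (8) now give

$$
\Psi(\tilde g,\hat w)-\Phi^*_\Lambda\le\frac32\mathcal E_p+\rho\mathcal E_u+2Z+\frac12\rho\beta d\delta^2 . \tag{9}
$$

Take expectations, and use Lemmas 3 and 4 together with $\delta^2\le n^{-2/(d+2)}$ and $|\Gamma_0|\le3^dn^{d/(d+2)}$. ∎

Changing one sample changes $\mathcal E_p$, $\mathcal E_u$, or $Z$ (given the first half) by $O(1/n)$. By (9) and McDiarmid's inequality, the bound also holds with probability at least $1-\eta$ after adding $O(\sqrt{\log(2/\eta)/n})$. The constant here depends only on the losses, $\rho$ and $d$.

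## 4 Dimension-Free Bounds

The remainder in Theorem 5 deteriorates with $d$. This section replaces $d$ by the dimension of the analyst's prediction, and then drops assumption (A2).

### 4.1 Releasing the prediction

The data owner can compute the analyst's prediction herself and release a noisy version of it. In the following corollary, $d$ is arbitrary and $h_u$ need not be smooth.

**Corollary 6.** *Assume (A2). Suppose that the predictions $h_u(g(x;u);w)$ lie in $[0,1]^k$ and that $l_u(\cdot,z)$ has a $\beta$-Lipschitz gradient on $\mathbb R^k$. Define $\Lambda$ on $[0,1]^k$. There is a learner such that, for every $H_p$ containing the functions $h\circ h_u(\cdot\,;w)$ for all $h\in\Lambda$ and all $w$,*

$$
E\,\Psi(\tilde g)-\Phi^*_{H_p}\le4\rho\,\mathfrak R_n(l_u\circ H_u\circ G)+C\alpha L\sqrt k\;\mathfrak R_n(H_u\circ G)+\varepsilon_k(n).
$$

*If $k=1$ and $l_u(\cdot,z)$ is $\alpha_u$-Lipschitz on $[0,1]$, then*

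$$
E\,\Psi(\tilde g)-\Phi^*_{H_p}\le C\Big(\rho\alpha_u+\alpha\sqrt{\rho\beta/\kappa}\Big)\,\mathfrak R_n(H_u\circ G)+\varepsilon_1(n).
$$

**Proof.** Apply Theorem 5 with the filter class $H_u\circ G$ and the identity as the only analyst. Each $h\in\Lambda$ in the new problem corresponds to an adversary in $H_p$ in the original problem. The new value $\Phi^*_\Lambda$ is therefore at most the original $\Phi^*_{H_p}$. The second bound follows from the contraction inequality for Rademacher complexity. ∎

This proves (2).

### 4.2 Simple case: linear filter

Consider the linear example of Hamm (2017), with $|x|\le r$, filters $Ux$ with $\|U\|_2\le1$, and logistic analysts with $|w|\le1$. Rescale the prediction to $(w^TUx+r)/(2r)$. Then $\alpha_u=2r$, $\beta=r^2$, and $\mathfrak R_n(H_u\circ G)\le1/(2\sqrt n)$. Corollary 6 gives

$$
E\,\Psi(\tilde g)-\Phi^*_{\rm all}\le C_m\left[\frac{\rho r+\alpha r\sqrt{\rho/\kappa}+\alpha\Delta}{\sqrt N}+\frac{\rho r^2+\alpha^2/\kappa}{N^{2/3}}\right].
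$$

Thus the dimension-free rate $N^{-1/2}$, which Hamm obtained against linear adversaries, is attainable against all adversaries.

### 4.3 General privacy losses

Classification error is not strongly convex. It can be handled by regularization, as can any bounded loss on finitely many labels.

**Corollary 7.** *Let $d=1$ and assume (A1). Let $y\in\{1,\dots,m\}$, and let $l_p$ be any loss with values in $[0,1]$. Given $\tau\in[n^{-1/2},1]$ with $\mathfrak R_n(G)\le\tau$, there is a learner with*

$$
E\,\Psi(\tilde g,\hat w)-\Phi^*_{\rm all}\le4\rho\,\mathfrak R_n(l_u\circ H_u\circ G)+C_m(1+\rho\beta)\,\tau^{2/3}.
$$

**Proof.** Let $\mathcal C\subset[0,1]^m$ be the closed convex hull of the loss vectors $(l_p(\cdot,y))_{y\le m}$. If it is a single point, the privacy risk is constant and empirical minimization of the utility loss suffices. Assume otherwise.

For any release $a$, the smallest adversarial risk is $E\min_{c\in\mathcal C}\sum_yP(y|a)\,c_y$. Replacing the loss by $c_y+\frac\kappa2|c|^2$ on $\mathcal C$ therefore increases this risk by an amount in $[0,\kappa m/2]$.

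Take $\kappa=\tau^{2/3}$. The new loss satisfies (A2) with $\alpha=1+\sqrt m$ and $\Delta\le\sqrt m$, and $L=2\sqrt{\rho\beta}\,\tau^{-1/3}$. Apply Theorem 5, using $n^{-1/2}\le\tau$ and $n^{-2/3}/\kappa\le\tau^{2/3}$. ∎

As in Corollary 6, this applies to any $d$ when the analyst's prediction is a scalar, with $H_u\circ G$ in place of $G$.

## 5 Lower Bounds

This section shows that the change of learner is necessary and that the rates cannot be improved.

Throughout, $\rho=1$, $y\in\{-1,1\}$, and $l_u(a,z)=|a-z|^2$. A learner may output any randomized filter. Its release is taken to be the analyst's prediction, lying in a convex set that contains the range of $z$. This loses no generality, because computing the prediction and projecting it on that set cannot increase $\Psi$.

In parts (a)–(c) below, $l_p(c,y)=(c-y)^2$ on $\mathcal C=[-1,1]$, so $\beta=\kappa=L=2$. In part (d), $l_p$ is the classification error.

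**Theorem 8.** *Let $1\le J\le N$ be integers. In each of the following cases there is a filter class $G$ such that, for every learner of the stated kind, the inequality holds for some distribution.*

*(a) With $d=1$ and $|G|=2$, every learner that outputs a member of $G$ has $E\Psi-\Phi^*_{\rm all}\ge1/14$.*

*(b) With $d=1$ and $\mathfrak R_n(G)\le\tau\triangleq(J/N)^{1/2}$, every learner has $E\Psi-\Phi^*_{\rm all}\ge\tau/50$.*

*(c) With any $d$ and $|G|=1$, every learner has $E\Psi-\Phi^*_\Lambda\ge10^{-5}N^{-2/(d+2)}$.*

*(d) For classification error, with $d=1$ and $\mathfrak R_n(G)\le\tau\triangleq(J/N)^{3/4}$, every learner has $E\Psi-\Phi^*_{\rm all}\ge\tau^{2/3}/50$.*

Part (a) is a selection version of the certification barrier of Gitiaux and Rangwala (2021). The other parts use Assouad's method.

**Proof.** Additive constants in the loss cancel. In (a)–(c), $-l_p(c,y)$ is therefore replaced by $2cy-c^2$. In (d), the negative error of a random guess with mean $c\in[-1,1]$ is replaced by $cy/2$.

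*(a)* Let $x$ be uniform on $[0,1]$, let $z=x$, and take $g_1(x)=x$ and $g_2(x)=1/2$.

Under $D_0$, let $y$ be an independent uniform sign. The values of $\Psi$ for $g_1$ and $g_2$ are $0$ and $1/12$. Under $D_\theta$, let $y=\theta_j$ on the $j$th of $M$ equal intervals, where $\theta$ is uniform on $\{-1,1\}^M$. The values are now $1$ and $1/12+\bar\theta^2$, where $\bar\theta$ is the average sign and $E\bar\theta^2=1/M$.

Unless two samples share an interval, the sample has the same law under $D_0$ and under the mixture of the $D_\theta$. Suppose the learner chooses $g_2$ with probability $p$ under $D_0$. Its excess is $p/12$ under $D_0$. Its average excess under $D_\theta$ is at least $\frac{11}{12}(1-p-N^2/M)-1/M$. For large $M$, one of the two is at least $1/14$.

*A common construction.* In the remaining parts, $x=(j,s)$ is uniform on $\{1,\dots,J\}\times\{-1,1\}$, and $E[y|x]=s\eta_j$. In (c), $J$ is chosen below. The $\eta_j$ are drawn independently from two values $\eta^0,\eta^1$. If a statistic $T$ of the sample lies in an interval of length $\ell$, then

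$$
\big|E[T\,|\,\eta_j=\eta^1]-E[T\,|\,\eta_j=\eta^0]\big|\le\ell\sqrt{\frac N{2J}\cdot\frac{(\eta^1-\eta^0)^2}{1-(\eta^0)^2}}. \tag{10}
$$

This follows from Pinsker's inequality. Each sample has index $j$ with probability $1/J$, and the Kullback–Leibler divergence of its label is then at most the $\chi^2$ divergence, which is the last fraction in (10).

In (b) and (d), the unit interval is recentered at $0$, and $z=s\lambda$ for some $\lambda\le1/2$. The class $G$ consists of the filters $g_A(j,s)=s\lambda\,1[j\in A]$ for $A\subset\{1,\dots,J\}$. If $n_j$ of the $n$ samples have index $j$, then

$$\mathfrak R_n(G)\le\frac\lambda{2n}E\sum_j\sqrt{n_j}\le\lambda\sqrt{J/N}. \tag{11}$$

*(b)* Take $\lambda=1/2$, $\epsilon=\tau/4$, and $\eta_j=(1+\epsilon\theta_j)/2$ with uniform signs $\theta_j$. By (11), $\mathfrak R_n(G)\le\tau$. For outputs $a\in[-1/2,1/2]$, the adversary $h(a)=a$ shows that

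$$
\Psi\ge E[2ay-a^2+(a-z)^2]=\tfrac14+\epsilon\,E[\theta_jsa].
$$

Apply (10) to the mean of $sa$ given $j$ and the sample. Here $\ell=1$ and the square root is at most $1/4$. The average of $\Psi$ is thus at least $1/4-\epsilon/8$.

The filter $g_A$ with $A=\{j:\theta_j=-1\}$ has the value

$$\frac{|A|}J\cdot\frac{(1-\epsilon)^2}4+\Big(1-\frac{|A|}J\Big)\cdot\frac14.$$

Its average is at most $1/4-7\epsilon/32$. The gap is at least $3\epsilon/32\ge\tau/50$.

*(c)* Let $M=\lceil(26N)^{1/(d+2)}\rceil$, $J=M^d$, and $\epsilon=1/(18M)$. Partition $[0,1]^d$ into $J$ equal cubes with centers $t_j$. Put $g(j,s)=z=t_j+s\epsilon e_1$, where $e_1$ is the first coordinate vector. Let $\eta_j=4\epsilon$ with probability $1/16$, and $\eta_j=0$ otherwise.

For $h\in\Lambda$, half the difference of its values at $t_j\pm\epsilon e_1$ is some $v$ with $|v|\le2\epsilon$. Its gain given $j$ is at most $2\eta_jv-v^2$. This is at most $12\epsilon^2$ if $\eta_j=4\epsilon$, and at most $0$ otherwise. The average of $\Phi^*_\Lambda$ is therefore at most $\frac34\epsilon^2$.

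For $a$ in cube $i$, let $\phi(a)$ be $\langle a-t_i,e_1\rangle/\epsilon$ clipped to $[-1,1]$. Against the learner, use the adversary $h(a)=\eta_i\phi(a)$.

If $a$ lies in cube $j$, put $W=(\phi(a)-s)^2\in[0,4]$. Then $|a-z|^2\ge\epsilon^2W$, and so

$$
2h(a)s\eta_j-h(a)^2+|a-z|^2\ge\eta_j^2+(\epsilon^2-\eta_j^2)W .
$$

If $a$ lies in another cube, then $|a-z|\ge8\epsilon$, and the left side is at least $-48\epsilon^2+64\epsilon^2\ge\eta_j^2$. The inequality then holds with $W=0$.

Let $T$ be the mean of $W$ given $j$ and the sample. It depends on $\eta$ only through the sample. The square root in (10) is $\sqrt{8N\epsilon^2/J}\le1/32$. Hence

$$
E[(\epsilon^2-\eta_j^2)T]=\tfrac{15}{16}\epsilon^2\big(E[T\,|\,\eta_j=0]-E[T\,|\,\eta_j=4\epsilon]\big)\ge-\epsilon^2/8 .
$$

Since $E\eta_j^2=\epsilon^2$, the average gap is at least $\epsilon^2/8$. The claim follows from $M\le6N^{1/(d+2)}$.

*(d)* Take $\lambda^2=\sqrt{J/N}/12$ and $\eta_j=2\lambda^2(1+\theta_j)$ with uniform signs $\theta_j$. By (11), $\mathfrak R_n(G)\le\tau$.

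For $a\in[-\lambda,\lambda]$, let the adversary guess with mean $2a/\lambda$ clipped to $[-1,1]$. A randomized guess is no better than the best deterministic one. Put $v=sa/\lambda$, and let $W$ be $2v$ clipped to $[-1,1]$. Checking the cases $v<-1/2$, $|v|\le1/2$ and $v>1/2$ shows that $W+(1-v)^2\ge1$. Thus

$$
\Psi\ge\lambda^2E\big[(1+\theta_j)W+(1-v)^2\big]\ge\lambda^2\big(1+E[\theta_jW]\big).
$$

Apply (10) to the mean of $W$ given $j$ and the sample. Here $\ell=2$ and the square root is $\sqrt8/12\le1/4$. The average of $\Psi$ is thus at least $\frac34\lambda^2$.

The output of $g_A$ with $A=\{j:\theta_j=-1\}$ is independent of $y$, and its average value is $\lambda^2/2$. The gap is at least $\lambda^2/4=\tau^{2/3}/48$. ∎

Part (b) extends to every $d$ by appending constant coordinates. Consider the classes whose two complexities in Theorem 5 are $O(\tau)$, with $N^{-1/2}\le\tau\le1$. By (b) and (c), the order $\tau+r_d(N)$ is optimal over these classes, apart from the logarithm when $d=2$. By (d), the exponent in Corollary 7 is optimal, so strong convexity cannot be removed from Theorem 5.

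The constant $L$ is also sharp within a factor of two. In the example of (b) with $\epsilon=0$, every randomized filter has value at least $1/4$. Against $L'$-Lipschitz adversaries with $L'<1=L/2$, the filter $s/2$ has value at most $(2L'-L'^2)/4<1/4$. No learner can approach that benchmark, even with infinite data.

## 6 Conclusion

This paper shows that the generalization error of a minimax filter need not depend on the capacity of the adversary. It suffices to train against Lipschitz adversaries, with a constant set by the curvatures of the two losses, and then to learn zero-mean noise in a convex-concave game. For scalar predictions, protection against every adversary is obtained at the Rademacher rate of the analyst's own class. This rate is optimal, and it becomes a $2/3$ power when privacy is measured by classification error.

Three questions remain open. The bounds for two-dimensional outputs differ by a logarithm. The term $N^{-2/(d+2)}$ is shown to be necessary for the Lipschitz benchmark, and it may be improvable for small filter classes when the benchmark is $\Phi^*_{\rm all}$. Finally, the logistic privacy loss is covered only for bounded logits, and the optimal rate for unbounded logits is not determined here.
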